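\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\Vopt}{\mathrm{V}_{\mathrm{opt}}}
\newcommand{\Vrel}{\mathrm{V}_{\mathrm{rel}}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\poly}{poly}
\allowdisplaybreaks

\begin{document}

\title{Approximating Sparse Ridge Regression Beyond the Relaxation Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sparse Ridge Regression Beyond the Relaxation Gap}
\institute{}
\maketitle

\begin{abstract}
For $k$-sparse ridge regression with $p$ features and a feature matrix of rank $r\le k$, Yi and Li obtained the approximation ratio $k/(k-r+1)$, which equals the worst-case gap of their relaxation. We improve the ratio to $(k-t)/(k-r+1)$, for any $1\le t\le r-2$, in $p^{\bigO(t)}$ time up to a polynomial factor. For fixed $t$, this is polynomial time at every rank. The method is a relaxation that discounts a few guessed features in the cardinality budget and can still be sparsified without loss. For fixed rank and every $k$, we also give a fully polynomial-time approximation scheme whose running time grows as $\epsilon^{-(r-1)/2}$, up to logarithmic factors. Both guarantees are deterministic and independent of the data and the ridge parameter. Finally, we show that reaching $t=\delta r$ is NP-hard for every fixed $\delta>0$, and that a smaller exponent of $1/\epsilon$ would improve on Bellman's algorithm for Subset Sum.
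\end{abstract}

\section{Introduction}\label{sec:intro}
Sparse ridge regression fits a regularized linear model that may use only a prescribed number of features. Given a feature matrix $X\in\mathbb{Q}^{n\times p}$, a response $y\in\mathbb{Q}^n$, a rational $\lambda>0$, and a positive integer $k\le p$, the problem is
\begin{equation}\label{eq:srr}
\Vopt(k):=\min_{\beta\in\R^p}\left\{\frac1n\|y-X\beta\|_2^2+\lambda\|\beta\|_2^2\ :\ \|\beta\|_0\le k\right\}.
\end{equation}

The rank $r$ of $X$ largely determines how well \eqref{eq:srr} can be approximated. Yi and Li \cite{YL} proved that the problem is NP-hard at every fixed rank $r\ge2$. They also proved that its standard convex relaxation has an optimal solution with at most $k+r-1$ nonzero entries. From this sparsity bound they derived, for $k\ge r$, a polynomial-time algorithm with the data-independent ratio $k/(k-r+1)$.

Neither bound can be improved when the benchmark is the value of that relaxation (Remark~\ref{rem:gap}). We show that both can be improved in polynomial time when the benchmark is $\Vopt(k)$. Our main result is the family of ratios
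\begin{equation}\label{eq:ratio}
\frac{k-t}{k-r+1},\qquad t=1,\dots,r-2,
\end{equation}
at a cost exponential only in $t$. It covers the range between the ratio of \cite{YL}, which corresponds to $t=0$, and exact optimization, which corresponds to $t=r-1$.

\subsection{Literature review}
We discuss earlier work in three groups.

\medskip\noindent\emph{Relaxations and Sparsity Bounds.}
The relaxation used in \cite{YL} is based on the $k$-support norm \cite{AFS} and is equivalent to the perspective relaxation \cite{XD}. The sparsity bound $k+r-1$ was preceded by the bounds $k+r+2$ \cite{AAE} and $k+r$ \cite{LX}. We retain two ideas from this line of work: passing to a vertex of an auxiliary linear program \cite{AAE}, and reducing the budget to $k-r+1$ \cite{YL}.

\medskip\noindent\emph{Approximation Algorithms.}
Problem \eqref{eq:srr} is equivalent to a Bayesian $c$-optimal design problem. Rounding methods for experimental design give the ratio $1+\epsilon$ when $k=\Omega(r/\epsilon^2)$ \cite{ALSW}, or when $k=\Omega(d_{\mathrm{eff}}/\epsilon+\epsilon^{-2}\log(1/\epsilon))$ for an effective dimension $d_{\mathrm{eff}}\le r$ \cite{DLM}. For $A$-optimal design with repetitions in dimension $r$, the quantity $k/(k-r+1)$ is both an achievable ratio and the integrality gap \cite{NST}. Yi and Li also prove a second ratio, which depends on $\lambda_{\max}(X^\top X)/(n\lambda)$. Data-dependent bounds of this kind are not comparable with \eqref{eq:ratio}.

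\medskip\noindent\emph{Approximation Schemes at Fixed Rank.}
The closest work is by Brown, Laddha, and Singh \cite{BLS}. Their randomized scheme for concave, monotone, homogeneous design criteria applies to \eqref{eq:srr} and takes $p^{\bigO(r\log r/\epsilon^2)}$ time. It guesses a subset of the optimal solution with locally maximal determinant and discards the vectors of high leverage, using an exchange argument from \cite{MSTX}. Our Lemma~\ref{lem:anchor} is a version of their lemma. We apply it to only $\bigO(t)$ coordinates, so the rounding has to work without any control of leverage in the full space. Del Pia and Zhou \cite{DZ} recently gave a fully polynomial-time approximation scheme (FPTAS) for a different fixed-rank problem, sparse PCA with overlapping supports. The states of their dynamic program contain rounded Gram matrices, whereas ours are vectors in dimension $r-1$.

\subsection{Contributions and Organization}
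Let $L$ denote the encoding length of the instance. All algorithms below are deterministic.
\begin{enumerate}[(i)]
\item \textbf{Improved ratio at every rank.} For $k\ge r$, we attain the ratio \eqref{eq:ratio} in $p^{\bigO(t)}\poly(L)$ time (Theorem~\ref{thm:main}).
\item \textbf{Improved sparsity guarantee.} For every $k$ and $1\le t\le(r-1)/8$, we find in $p^{16t}\poly(L)$ time a vector with at most $k+r-1-t$ nonzero entries and objective value at most $\Vopt(k)$ (Corollary~\ref{cor:sparse}).
\item \textbf{FPTAS at fixed rank.} For every $k$, including $k<r$, we attain the ratio $1+\epsilon$ in $p^{\bigO(r)}\epsilon^{-(r-1)/2}\poly(L,\log(1/\epsilon))$ time (Theorem~\ref{thm:fptas}). In contrast to \cite{BLS}, the accuracy does not enter the exponent of $p$.
\item \textbf{Lower bounds.} Unless $\mathrm{P}=\mathrm{NP}$, polynomial time does not allow $t$ to be a constant fraction of $r$. Unless $\mathrm{FPT}=\mathrm{W[1]}$, the exponents of $p$ in (i) and (iii) cannot be made constant. We also tie the exponent $(r-1)/2$ to Subset Sum (Theorem~\ref{thm:hard}).
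\end{enumerate}

\noindent\textit{Organization:} Section~\ref{sec:bound} states the lower bounds, introduces the discounted relaxation, and proves its sparsity bound. Section~\ref{sec:algo} gives the approximation algorithms, and Section~\ref{sec:conc} concludes. The lower bounds are proved in Appendix~\ref{app:proofs}.

\medskip\noindent\textit{Notation:} We write $[p]=\{1,\dots,p\}$. The symbols $e_i$, $\mathbf 1$, $\mathbf 1_S$, and $I$ stand for a unit vector, the all-ones vector, the indicator vector of $S$, and the identity matrix. The $i$-th column of $X$ is $X_i$, and $\preceq$ is the semidefinite order. A function of $z\in\R^p$ is evaluated at a set $S$ by taking $z=\mathbf 1_S$. Unless a parameter is declared fixed, the constants in $\bigO(\cdot)$ and $\poly(\cdot)$ are absolute.

\section{Discounted Relaxation and Sparsity Bound}\label{sec:bound}
This section rewrites \eqref{eq:srr} as a maximization problem in dimension $r-1$. It then enlarges the budget of the usual relaxation and shows that the enlargement requires no additional nonzero entries.

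\subsection{Complexity and Dimension Reduction}
The following theorem limits the form that an improvement of \cite{YL} can take.

\begin{theorem}\label{thm:hard}
The following statements hold for problem \eqref{eq:srr}.
\begin{enumerate}[(i)]
\item Fix $\delta\in(0,1/2]$ and an integer $c\ge1$. Attaining the ratio $(k-\delta r)/(k-r+1)$ is NP-hard on instances with $k=cr$ and $r\ge4$.
\item Unless $\mathrm{FPT}=\mathrm{W[1]}$, no algorithm with running time $f(r)\poly(L)$, where $f$ is computable, attains the ratio $2$ on instances with $k=r$.
\item Fix $r\ge2$ and $0<\delta<(r-1)/2$. Suppose that the ratio $1+\epsilon$ can be attained at rank $r$ in $\epsilon^{-(r-1)/2+\delta}\poly(L)$ time. Then Subset Sum with $N$ items and target $T$ can be solved in $T^{1-2\delta/(r-1)}\poly(N,\log T)$ time.
\end{enumerate}
\end{theorem}
\begin{proof}
The three reductions are given in Appendix~\ref{app:proofs}. \qed
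\end{proof}

The ratio in Part (ii) is \eqref{eq:ratio} with $t=r-2$. Part (iii) uses no complexity hypothesis. Its conclusion would improve the exponent of $T$ in Bellman's $\bigO(NT)$ algorithm, which by \cite{ABHS} is incompatible with the Strong Exponential Time Hypothesis.

We now reduce the dimension. Let $\V(S)$ be the minimum of the objective of \eqref{eq:srr} over vectors supported in $S$; the minimizer is obtained from a linear system. Let $y_0$ be the projection of $y$ onto the column space of $X$. We assume $y_0\ne0$, since otherwise $\beta=0$ is optimal. Put
\[
d:=r-1,\qquad u_0:=y_0/\|y_0\|_2^2 .
\]
Let the columns of $W\in\mathbb{Q}^{n\times d}$ form a basis of the vectors in the column space of $X$ that are orthogonal to $y_0$. Define
\[
a_i:=u_0^\top X_i,\quad b_i:=W^\top X_i,\quad \rho:=n\lambda\|u_0\|_2^2>0,\quad Q:=n\lambda W^\top W\succ0 .
\]
These data are rational and computable in polynomial time. For $z\in\R^p_+$, let
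\begin{equation}\label{eq:g}
g(z):=\min_{v\in\R^d}\Big\{\rho+v^\top Qv+\sum_{i\in[p]}z_i(a_i+b_i^\top v)^2\Big\}.
\end{equation}

\begin{lemma}\label{lem:reform}
For every $S\subseteq[p]$, we have $\V(S)=\frac1n\|y-y_0\|_2^2+\lambda/g(S)$.
\end{lemma}
\begin{proof}
Let $M:=n\lambda I+\sum_{i\in S}X_iX_i^\top$. The closed form of ridge regression gives $\V(S)=\lambda y^\top M^{-1}y$ (see \cite{XD}). The matrix $M$ preserves the column space of $X$ and acts as $n\lambda I$ on its orthogonal complement. Hence $\V(S)=\frac1n\|y-y_0\|_2^2+\lambda y_0^\top M^{-1}y_0$. By the Cauchy--Schwarz inequality,
\[
(y_0^\top M^{-1}y_0)^{-1}=\min\{u^\top Mu: y_0^\top u=1\}.
\]
The minimizer is a multiple of $M^{-1}y_0$, so it has the form $u_0+Wv$. Substituting this form and using $W^\top u_0=0$ gives \eqref{eq:g}. \qed
\end{proof}

By \eqref{eq:g}, the function $g$ is positive, nondecreasing, and concave, and $g(\alpha z)\ge\alpha g(z)$ for $\alpha\in[0,1]$. Let $g^*:=\max\{g(S):|S|\le k\}$, and fix a maximizer $S^*$ with $|S^*|=k$. For $\alpha\in(0,1]$, Lemma~\ref{lem:reform} shows that
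\begin{equation}\label{eq:transfer}
g(S)\ge\alpha g^*\quad\Longrightarrow\quad \V(S)\le\Vopt(k)/\alpha .
\end{equation}
If $r=1$, the $k$ largest values of $a_i^2$ give an optimal support. We therefore assume $d\ge1$.

When $n=r$ and $y=e_1$, we may take $W=[e_2,\dots,e_r]$. Then $X_i=(a_i,b_i)$, $\rho=n\lambda$, $Q=\rho I$, and $\V(S)=\lambda/g(S)$. We call such an instance \emph{normalized}.

\begin{remark}\label{rem:gap}
The value $\Vrel(k)$ of the relaxation in \cite{YL} is obtained from the formula in Lemma~\ref{lem:reform} by maximizing $g$ over $\{z\in[0,1]^p:\sum_iz_i\le k\}$. Consider the normalized instance with $k\ge r$ copies of the column $(1,\mathbf 1)$ and the columns $(0,\Lambda e_l)$, $l\in[d]$. A support that omits $(0,\Lambda e_l)$ has $g(S)\le2\rho$, as seen from $v=-e_l$. Every other support has $g(S)\le\rho+|S|-d$, as seen from $v=0$.

On the other hand, put weight $1/\Lambda$ on each of the last $d$ columns and the remaining budget on the copies. Then $g(z)\to\rho+k$ as $\Lambda\to\infty$. For small $\rho$ and large $\Lambda$, the quotient $\Vopt(k)/\Vrel(k)$ thus approaches $k/(k-r+1)$, and no $k+r-2$ features attain the value $\Vrel(k)$.
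\end{remark}

Let $v(z)$ be the minimizer in \eqref{eq:g}. We define the Gram matrix, the residuals, and the leverages by
\[
H(z):=Q+\sum_{i\in[p]}z_ib_ib_i^\top,\quad c_i(z):=a_i+b_i^\top v(z),\quad h_i(z):=z_i\,b_i^\top H(z)^{-1}b_i .
\]
Since $Q\succ0$, we have $0\le h_i(z)<1$.

\subsection{Discounted Convex Relaxation}
Fix $m\in[d]$. A bar over a vector in $\R^d$ denotes its first $m$ coordinates, and a bar over a $d\times d$ matrix denotes its leading $m\times m$ block.

\begin{definition}[Anchor]\label{def:anchor}
An \emph{anchor} is a set $F\subseteq[p]$ with $|F|=2m$. With $G:=\bar Q+\sum_{i\in F}\bar b_i\bar b_i^\top$, define
\[
\ell_0:=\tr(G^{-1}\bar Q),\qquad \ell_i:=\bar b_i^\top G^{-1}\bar b_i\ \ (i\in[p]),\qquad \ell(z):=\ell_0+\sum_{i\in F}\ell_iz_i .
\]
The \emph{candidate set} of $F$ is $C(F):=\{i\in[p]:\ell_i\le1\}$.
\end{definition}
It follows from the definition that
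\begin{equation}\label{eq:anchor}
F\subseteq C(F),\qquad \ell_0>0,\qquad \ell_0+\sum_{i\in F}\ell_i=m .
\end{equation}
The next lemma is the exchange argument of \cite{BLS,MSTX}, applied to $m$ coordinates.

\begin{lemma}\label{lem:anchor}
If $k\ge2m$, then some anchor $F$ satisfies $F\subseteq S^*\subseteq C(F)$.
\end{lemma}
\begin{proof}
Among the anchors contained in $S^*$, choose $F$ to maximize $\det G$. By \eqref{eq:anchor}, some $i\in F$ has $\ell_i\le1/2$. For $j\in S^*\setminus F$, exchanging $i$ for $j$ multiplies $\det G$ by
\[
(1-\ell_i)(1+\ell_j)+(\bar b_i^\top G^{-1}\bar b_j)^2 .
\]
This factor is at most $1$, so $\ell_j\le1$. \qed
\end{proof}

For an anchor $F$ and an integer $q\ge1$, the \emph{discounted relaxation} maximizes $g$ over the polytope
\begin{equation}\label{eq:P}
P(F,q):=\Big\{z\in[0,1]^p:\ \supp(z)\subseteq C(F),\ \ \sum_{i\in[p]}z_i\le q+\frac{\ell(z)}8\Big\}.
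\end{equation}
Thus a feature $i\in F$ uses only $1-\ell_i/8$ units of budget. It is not forced into the solution, which allows us to scale down the whole optimal support.

\begin{lemma}\label{lem:value}
Let $m=8t$, $k\ge2m$, and $1\le q\le k-t$. For the anchor of Lemma~\ref{lem:anchor},
\[
\max_{z\in P(F,q)}g(z)\ge\frac{q}{k-t}\,g^* .
\]
\end{lemma}
\begin{proof}
Let $\alpha:=q/(k-t)$ and $z:=\alpha\mathbf 1_{S^*}$. By \eqref{eq:anchor}, $\ell(z)\ge\alpha m=8\alpha t$. Hence $\sum_iz_i=q+\alpha t\le q+\ell(z)/8$, so $z\in P(F,q)$. Finally, $g(z)\ge\alpha g^*$. \qed
\end{proof}

\subsection{Three Sparsification Lemmas}
Without the discount, a fractional solution of budget $q$ can be sparsified to $q+d$ features \cite{YL}. Our aim is the same bound for the larger budget in \eqref{eq:P}. The first step is a vertex argument in the manner of \cite{AAE}.

\begin{lemma}\label{lem:vertex}
Given a rational $z\in P(F,q)$, one can compute in polynomial time a vector $z'\in P(F,q)$ with $g(z')\ge g(z)$ and at most $d+1$ entries in $(0,1)$.
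\end{lemma}
\begin{proof}
Let $v:=v(z)$ and $c_i:=c_i(z)$, and consider the linear program
\[
\max\Big\{\sum_ic_i^2z_i'\ :\ z'\in P(F,q),\ \ Qv+\sum_iz_i'c_ib_i=0\Big\}.
\]
Its $d$ equations are the optimality conditions of \eqref{eq:g} at $v$. Therefore $z$ is feasible, and every feasible $z'$ satisfies $g(z')=\rho+v^\top Qv+\sum_ic_i^2z_i'$. Apart from bounds on single variables, there are $d+1$ constraints. An optimal vertex thus has both properties. \qed
\end{proof}

Because of the discount, this vertex may have more than $q+d$ nonzero entries. We remove the surplus by greedy deletion, a technique from column subset selection \cite{AB}. Each deletion is paid for by increasing the weights of the fractional entries.

\begin{lemma}\label{lem:delete}
Let $z\in\R_+^p$, $U\subseteq[p]$, and $\tau>1$. Obtain $w$ from $z$ by multiplying the entries in $U$ by $\tau/(\tau-1)$. If $\sum_{i\in U}(1-h_i(w))\ge\tau$, then some $i\in U$ satisfies $g(w-w_ie_i)\ge g(z)$.
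\end{lemma}
\begin{proof}
Write $c_i:=c_i(w)$, $h_i:=h_i(w)$, and $\Sigma:=\sum_{i\in U}w_ic_i^2$. We have $w_i-z_i=w_i/\tau$ on $U$. Evaluating the objective that defines $g(z)$ at $v(w)$ therefore gives
\[
g(z)\le g(w)-\Sigma/\tau .
\]
At $v(w)+u$, the objective that defines $g(w-w_ie_i)$ equals $g(w)+u^\top H(w)u-w_i(c_i+b_i^\top u)^2$. Minimizing over $u$ with the Sherman--Morrison formula yields
\[
g(w-w_ie_i)=g(w)-\frac{w_ic_i^2}{1-h_i}.
\]
The smallest of these fractions over $i\in U$ is at most $\Sigma/\sum_{i\in U}(1-h_i)\le\Sigma/\tau$. \qed
\end{proof}

Lemma~\ref{lem:delete} requires the total leverage of $U$ to be small. This total is always less than $d$. The next lemma shows that the selected part of the anchor lowers the bound whenever $U$ has little weight. This is what justifies the discount.

\begin{lemma}\label{lem:leverage}
Let $w\in\R_+^p$ and $U\subseteq C(F)$. Let $F'\subseteq F\setminus U$ satisfy $w_i=1$ for all $i\in F'$, and put $\ell':=\ell_0+\sum_{i\in F'}\ell_i$. Then
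\[
\sum_{i\in U}h_i(w)\le d-\ell'+\min\{1,\ell'\}\sum_{i\in U}w_i .
\]
\end{lemma}
\begin{proof}
Let $B:=Q+\sum_{i\in F'}b_ib_i^\top$ and $E:=\sum_{i\in U}w_ib_ib_i^\top$. Since $H(w)\succeq B+E$,
\[
\sum_{i\in U}h_i(w)=\tr\big(H(w)^{-1}E\big)\le\tr\big((B+E)^{-1}E\big)=d-\tr\big((B+E)^{-1}B\big).
\]
For any $M\succ0$, we have $x^\top M^{-1}x=\max_u\{2x^\top u-u^\top Mu\}$. Restricting $u$ to the first $m$ coordinates shows that $x^\top M^{-1}x\ge\bar x^\top\bar M^{-1}\bar x$. We apply this to each term in a decomposition of $B$ into matrices $xx^\top$, and then use $\bar B\preceq G$:
\[
\tr\big((B+E)^{-1}B\big)\ge\tr\big((\bar B+\bar E)^{-1}\bar B\big)\ge\tr\big((G+\bar E)^{-1}\bar B\big).
\]
Set $\tilde B:=G^{-1/2}\bar BG^{-1/2}$ and $\tilde E:=G^{-1/2}\bar EG^{-1/2}$. Then $\tr\tilde B=\ell'$ and $0\preceq\tilde B\preceq\min\{1,\ell'\}I$. Moreover, $\tr\tilde E=\sum_{i\in U}w_i\ell_i\le\sum_{i\in U}w_i$, because $U\subseteq C(F)$. Using $(I+\tilde E)^{-1}\succeq I-\tilde E$, we conclude that
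\[
\tr\big((G+\bar E)^{-1}\bar B\big)=\tr\big((I+\tilde E)^{-1}\tilde B\big)\ge\ell'-\min\{1,\ell'\}\sum_{i\in U}w_i .
\]
The three displays together prove the lemma. \qed
\end{proof}

\subsection{Value-Preserving Sparsification Algorithm}
Algorithm~\ref{alg:sparsify} combines the three lemmas. It rescales only those entries that are small enough to stay in $[0,1]$ until the end.

\begin{algorithm}[ht]
\caption{Scale-and-Delete Sparsification}\label{alg:sparsify}
\begin{algorithmic}[1]
\State \textbf{Input:} An anchor $F$, an integer $q\ge1$, and a rational $z\in P(F,q)$
\State Replace $z$ by the vector given by Lemma~\ref{lem:vertex}
\State Let $j=\|z\|_0-(q+d)$ and $w=z$
\If{$j\ge1$}
\State Let $\ell=\ell(z)$, $\kappa=1+2j/\ell$, and $U=\{i:0<z_i\le1/\kappa\}$
\For{$s=j,j-1,\dots,1$}
\State Let $\tau=s+\ell/2$, and multiply $w_i$ by $\tau/(\tau-1)$ for all $i\in U$
\State Choose $i\in U$ maximizing $g(w-w_ie_i)$
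\State Set $w_i\gets0$ and $U\gets U\setminus\{i\}$
\EndFor
\EndIf
\State \textbf{return} $S=\supp(w)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:round}
For every rational $z\in P(F,q)$, Algorithm~\ref{alg:sparsify} returns in polynomial time a set $S$ with
\[
|S|\le q+r-1\qquad\text{and}\qquad g(S)\ge g(z).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:vertex}, we may let $z$ denote the vector after Step 2. If $j\le0$, the result follows from the monotonicity of $g$. Suppose that $j\ge1$, and let
\[
Z:=\{i:z_i=1\},\quad T:=\{i:0<z_i<1\},\quad \mu:=\sum_{i\in T}z_i,\quad \theta:=|Z|-q,\quad \nu:=\kappa\mu .
\]

\noindent\textbf{Step I:} the fractional weight is small. Since $|Z|+|T|=q+d+j$ and $|T|\le d+1$, and since $z$ satisfies the budget constraint in \eqref{eq:P}, we have
\begin{equation}\label{eq:theta}
|T|=d+j-\theta,\qquad \theta\ge j-1\ge0,\qquad \theta+\mu\le\ell/8 .
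\end{equation}
Consequently,
\[
\nu=\mu+\frac{2j\mu}{\ell}\le\mu+\frac{\theta+1}{4}\le\frac\ell8+\frac14 .
\]
We claim that
\begin{equation}\label{eq:nu}
\lfloor\nu\rfloor+\min\{1,\ell\}\,\nu\le3\ell/8 .
\end{equation}
If $\nu<1$, the left side is at most $\min\{1,\ell\}(\ell/8+1/4)\le\ell/8+\ell/4$. If $\nu\ge1$, then $\ell\ge6$, and the left side is at most $2\nu\le\ell/4+1/2\le3\ell/8$.

\smallskip\noindent\textbf{Step II:} the weights stay in $[0,1]$. Each scaling factor exceeds $1$, and their product is
\[
\prod_{s=1}^j\frac{s+\ell/2}{s-1+\ell/2}=\frac{j+\ell/2}{\ell/2}=\kappa .
\]
Since $\kappa>1$, we have $U\subseteq T$. Hence, throughout the loop, $w_i\le\kappa z_i\le1$ for $i\in U$, and $\sum_{i\in U}w_i\le\nu$. The entries in $Z$ remain equal to $1$.

\smallskip\noindent\textbf{Step III:} no iteration decreases $g$. An index of $T$ outside the initial set $U$ has $\kappa z_i>1$, so there are at most $\lfloor\nu\rfloor$ such indices. Iteration $s$ is preceded by $j-s$ deletions. By \eqref{eq:theta}, in that iteration
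\[
|U|\ge d+s-\theta-\lfloor\nu\rfloor .
\]
Apply Lemma~\ref{lem:leverage} to the rescaled vector $w$ with $F'=F\cap Z$. Since $0\le\ell_i\le1$ on $F$, we have $\ell-\mu\le\ell'\le\ell$. Using \eqref{eq:theta} and \eqref{eq:nu}, we obtain
\begin{align*}
\sum_{i\in U}\big(1-h_i(w)\big)&\ge s+\ell-(\theta+\mu)-\big(\lfloor\nu\rfloor+\min\{1,\ell\}\nu\big)\\
&\ge s+\ell-\frac\ell8-\frac{3\ell}8=\tau .
\end{align*}
In particular, $U$ is nonempty. By Lemma~\ref{lem:delete}, the iteration does not decrease $g(w)$.

\smallskip
After $j$ deletions, the vector $w\in[0,1]^p$ has $q+d$ nonzero entries, and $g(S)\ge g(w)\ge g(z)$. Every nonzero weight that occurs is either $z_i$ or $z_i(j+\ell/2)/(s-1+\ell/2)$ for some $s$. All numbers therefore have polynomial size. \qed
\end{proof}

\section{Approximation Algorithms}\label{sec:algo}
We present two algorithms. The first sparsifies the discounted relaxation and attains \eqref{eq:ratio} when $8t\le r-1$. The second is the FPTAS. It covers the remaining values of $t$, for which $r=\bigO(t)$.

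\subsection{Discounted Budget Approximation Algorithm}
We first fix the accuracy to which the relaxation is solved. By \eqref{eq:g} and Cramer's rule, one can compute an integer $\Gamma=2^{\poly(L)}$ that bounds the denominator of $g(S)$ for every $S\subseteq[p]$. As a subset of $\R^{C(F)}$, the rational polytope $P(F,q)$ contains the cube $[0,1/p]^{C(F)}$. On this polytope, the concave function $g$ and its partial derivatives $c_i(z)^2$ can be evaluated exactly at rational points. They are bounded by $2^{\poly(L)}$, because $v(z)^\top Qv(z)\le\sum_ia_i^2$. The ellipsoid method \cite{GLS} therefore performs Step 3 of Algorithm~\ref{alg:discount} in $\poly(L)$ time.

\begin{algorithm}[ht]
\caption{Discounted Budget Approximation Algorithm}\label{alg:discount}
\begin{algorithmic}[1]
\State \textbf{Input:} Positive integers $t,q$ with $m:=8t\le d$, $k\ge16t$, and $q\le k-t$
\For{each $F\subseteq[p]$ with $|F|=2m$}
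\State Find a rational $z\in P(F,q)$ that maximizes $g$ within additive error $1/(2k\Gamma^2)$
\State Apply Algorithm~\ref{alg:sparsify} to $(F,q,z)$, and call the output $S_F$
\EndFor
\State \textbf{return} a set $S_F$ with the largest value of $g$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:discount}
Algorithm~\ref{alg:discount} takes $p^{16t}\poly(L)$ time, and its output $S$ satisfies
\[
|S|\le q+r-1\qquad\text{and}\qquad \V(S)\le\frac{k-t}{q}\,\Vopt(k).
\]
\end{proposition}
\begin{proof}
There are at most $p^{16t}$ anchors, and Theorem~\ref{thm:round} bounds $|S|$. Let $\alpha:=q/(k-t)$. Lemma~\ref{lem:value} and Theorem~\ref{thm:round} give $g(S)\ge\alpha g^*-1/(2k\Gamma^2)$. The rationals $g(S)$ and $\alpha g^*$ have denominators at most $\Gamma$ and $k\Gamma$. They are therefore equal or differ by at least $1/(k\Gamma^2)$. Hence $g(S)\ge\alpha g^*$, and \eqref{eq:transfer} applies. \qed
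\end{proof}

The sparsity bound of \cite{YL} yields a vector with at most $k+r-1$ nonzero entries whose objective value is at most $\Vopt(k)$. We can now save $t$ of these entries.

\begin{corollary}\label{cor:sparse}
For every $k\in[p]$ and every integer $1\le t\le(r-1)/8$, one can compute in $p^{16t}\poly(L)$ time a vector $\beta$ with
\[
\|\beta\|_0\le k+r-1-t\qquad\text{and}\qquad \frac1n\|y-X\beta\|_2^2+\lambda\|\beta\|_2^2\le\Vopt(k).
\]
\end{corollary}
\begin{proof}
If $k<16t$, enumerate all supports of size $k$. Otherwise, use Proposition~\ref{prop:discount} with $q=k-t$. \qed
\end{proof}

\subsection{Lattice Approximation Scheme}
Let $\epsilon\in(0,1]$. If $k\le2d$, enumeration solves \eqref{eq:srr} in $p^{2d}\poly(L)$ time, so assume $k>2d$. In this subsection we take $m=d$. Fix an anchor $F$ for which $C:=C(F)\setminus F$ is nonempty, and relabel the features so that $C=[J]$. We approximate
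\[
g_F^*:=\max\{g(F\cup S):S\subseteq C,\ |S|\le k-2d\}.
\]
For the anchor of Lemma~\ref{lem:anchor}, the set $C$ is nonempty and $g_F^*=g^*$.

The plan is to pass to the dual of \eqref{eq:g}, which has $d$ linear constraints, and to round the dual variables to a grid. At an optimal dual solution, the rounding error is of second order. This permits a grid width proportional to $\sqrt\epsilon$, and leads to the exponent $d/2$.

\subsubsection{Decomposition into Integer Directions}
Symmetric Gaussian elimination, followed by scaling with powers of two, gives a rational invertible matrix $R$ such that $D:=R^\top H(F)R$ is diagonal with diagonal entries in $[1,4]$. For $i\in C$, let $a_i':=c_i(F)$ and $b_i':=R^\top b_i$. Then $b_i'^\top D^{-1}b_i'=\ell_i\le1$, so $\|b_i'\|_2\le2$. Substituting $v=v(F)+Ru$ in \eqref{eq:g} gives, with $x=\mathbf 1_S$,
\begin{equation}\label{eq:psi}
g(F\cup S)=g(F)+\min_{u\in\R^d}\sum_{i\in C}\psi_{i,x_i}(u),\quad
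\psi_{i,x_i}(u):=\frac{u^\top Du}{J}+x_i(a_i'+b_i'^\top u)^2 .
\end{equation}
Let $A:=\max_{i\in C}|a_i'|$. Since $g(F\cup\{i\})=g(F)+a_i'^2/(1+\ell_i)$, we have
\begin{equation}\label{eq:A}
g_F^*\ge A^2/2 .
\end{equation}
If $A=0$, then $g_F^*=g(F)$ and we may output $F$. Assume $A>0$, and set $K:=6dp$.

A well-conditioned quadratic form is a positive combination of squares of linear forms with small integer coefficients \cite{MW,Tropp}. We need an explicit version of this fact in which no weight is too small.

\begin{lemma}\label{lem:integer}
For $i\in C$ and $x\in\{0,1\}$, one can compute in polynomial time a list $\mathcal L_{i,x}$ of at most $d^2+1$ rational triples $(\omega,\pi,\gamma)$ such that
\[
\psi_{i,x}(u)=xa_i'^2+\sum_{(\omega,\pi,\gamma)\in\mathcal L_{i,x}}\big[\pi(\omega^\top u)^2+2\gamma\,\omega^\top u\big].
\]
Every unit vector occurs as some $\omega$, and every triple satisfies
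\[
\omega\in\Z^d\setminus\{0\},\quad \|\omega\|_2\le2K,\quad \pi\ge K^{-2},\quad \pi\|\omega\|_2\le5,\quad |\gamma|\le2A .
\]
\end{lemma}
\begin{proof}
Let $b:=xb_i'$. Obtain $\hat b$ by rounding each entry of $b$ toward zero to a multiple of $1/K$. The entries of $E:=bb^\top-\hat b\hat b^\top$ have absolute value at most $4/K$. The list consists of the following triples:
\begin{itemize}
\item $(K\hat b,\ K^{-2},\ 0)$, provided that $\hat b\ne0$;
\item $(e_l\pm e_{l'},\ 3/K\pm E_{ll'}/2,\ 0)$ for $l<l'$, with matching signs;
\item $(e_l,\ D_{ll}/J+E_{ll}-6(d-1)/K,\ a_i'\,e_l^\top b)$ for $l\in[d]$.
\end{itemize}
Comparing entries shows that $\sum\pi\omega\omega^\top=D/J+bb^\top$ and $\sum\gamma\omega=a_i'b$, which proves the identity. The weights in the second group lie in $[1/K,5/K]$. Those in the third group lie in $[2/K,5]$, because $1/J\ge6d/K$. The remaining bounds follow from $\|\hat b\|_2\le\|b\|_2\le2$. \qed
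\end{proof}

For $S\subseteq C$ and $x=\mathbf 1_S$, concatenate $\mathcal L_{1,x_1},\dots,\mathcal L_{J,x_J}$ into one list $(\omega_j,\pi_j,\gamma_j)_j$. It has at most $p(d^2+1)\le K^2$ triples. Call a vector $\xi$ indexed by this list \emph{balanced} if $\sum_j\xi_j\omega_j=0$, and define
\[
\Phi_S(\xi):=g(F)+\sum_{i\in S}a_i'^2-\sum_j\frac{(\xi_j-\gamma_j)^2}{\pi_j}.
\]
Define the grid width and the grid by
\[
\eta:=\frac{A}{K^5\lceil2/\sqrt\epsilon\,\rceil},\qquad \mathcal G:=\eta\Z^d\cap[-4K^4A,\,4K^4A]^d .
\]
A balanced vector is \emph{admissible} if its entries are multiples of $\eta$ and all partial sums $\sum_{j\le j_0}\xi_j\omega_j$ lie in $\mathcal G$.

\begin{lemma}\label{lem:grid}
Let $S\subseteq C$. Every balanced $\xi$ satisfies $\Phi_S(\xi)\le g(F\cup S)$, and some admissible $\xi$ satisfies $\Phi_S(\xi)\ge g(F\cup S)-\epsilon A^2/4$.
\end{lemma}
\begin{proof}
Let $u$ be the minimizer in \eqref{eq:psi}, and put $\xi_j^*:=\gamma_j+\pi_j\omega_j^\top u$. The optimality condition for $u$ says that $\xi^*$ is balanced. For any $\xi_j$,
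\[
\pi_j(\omega_j^\top u)^2+2\gamma_j\omega_j^\top u=2\xi_j\omega_j^\top u-\frac{(\xi_j-\gamma_j)^2}{\pi_j}+\frac{(\xi_j-\xi_j^*)^2}{\pi_j}.
\]
Summing over $j$, we find that every balanced $\xi$ satisfies
\begin{equation}\label{eq:dual}
g(F\cup S)=\Phi_S(\xi)+\sum_j\frac{(\xi_j-\xi_j^*)^2}{\pi_j}.
\end{equation}
This proves the first statement.

Comparing $u$ with the zero vector in \eqref{eq:psi} gives $\|u\|_2^2\le u^\top Du\le pA^2$. Since $p\ge3$, it follows that $|\xi_j^*|\le2A+5\sqrt p\,A\le KA$. Reserve $d$ indices whose directions are $e_1,\dots,e_d$. Round every other entry of $\xi^*$ to a nearest multiple of $\eta$, and choose the reserved entries so that the resulting vector $\xi$ is balanced. The directions are integral, so the reserved entries are also multiples of $\eta$. For every $j$,
\[
|\xi_j-\xi_j^*|\le K^2\cdot2K\cdot\eta/2=K^3\eta\le A .
\]
Thus $|\xi_j|\le2KA$, and each coordinate of a partial sum has absolute value at most $K^2\cdot2KA\cdot2K=4K^4A$. Hence $\xi$ is admissible. The sum in \eqref{eq:dual} is at most $K^2\cdot K^6\eta^2\cdot K^2\le\epsilon A^2/4$. \qed
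\end{proof}

\subsubsection{Dynamic Programming}
We maximize $\Phi_S(\xi)$ over $S$ and admissible $\xi$, using the partial sum as the state. A triple $(\omega,\pi,\gamma)$ transforms a table $\Psi:\mathcal G\to\mathbb{Q}\cup\{-\infty\}$ into the table
\begin{equation}\label{eq:step}
\sigma\ \longmapsto\ \max\Big\{\Psi(\sigma-\zeta\omega)-\frac{(\zeta-\gamma)^2}{\pi}\ :\ \zeta\in\eta\Z,\ \sigma-\zeta\omega\in\mathcal G\Big\}.
\end{equation}
Let $\mathcal T_{i,x}$ apply this transformation for all triples of $\mathcal L_{i,x}$ in order. In Algorithm~\ref{alg:dp}, the second index of a table counts the selected features, and unassigned entries equal $-\infty$.

\begin{algorithm}[ht]
\caption{Lattice Dynamic Program for One Anchor}\label{alg:dp}
\begin{algorithmic}[1]
\State \textbf{Input:} An anchor $F$, the lists $\mathcal L_{i,x}$, and the grid $\mathcal G$
\State Set $\Psi_{0,0}(0)=g(F)$
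\For{$i=1,\dots,J$ and $s=0,\dots,k-2d$}
\State $\Psi_{i,s}\gets\max\{\mathcal T_{i,0}\Psi_{i-1,s},\ a_i'^2+\mathcal T_{i,1}\Psi_{i-1,s-1}\}$, entrywise
\EndFor
\State Backtrack from $\max_s\Psi_{J,s}(0)$ to recover a set $S\subseteq C$
\State \textbf{return} $F\cup S$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fptas}
For every $k\in[p]$ and $\epsilon\in(0,1]$, a feasible solution of \eqref{eq:srr} with objective value at most $(1+\epsilon)\Vopt(k)$ can be computed in time
\[
p^{\bigO(r)}\,\epsilon^{-(r-1)/2}\,\poly\big(L,\log(1/\epsilon)\big).
\]
\end{theorem}
\begin{proof}
Process all anchors as above, and keep the output with the largest value of $g$. By induction on the triples, $\Psi_{J,s}(0)$ is the maximum of $\Phi_S(\xi)$ over $|S|=s$ and admissible $\xi$. For the anchor of Lemma~\ref{lem:anchor}, Lemma~\ref{lem:grid} and \eqref{eq:A} give
\[
g(F\cup S)\ge g^*-\frac{\epsilon A^2}4\ge\Big(1-\frac\epsilon2\Big)g^*\ge\frac{g^*}{1+\epsilon}.
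\]
The ratio now follows from \eqref{eq:transfer}.

For the running time, note that $d<p$ implies
\[
|\mathcal G|=\big(8K^9\lceil2/\sqrt\epsilon\,\rceil+1\big)^d=p^{\bigO(r)}\epsilon^{-d/2}.
\]
To evaluate \eqref{eq:step}, split $\mathcal G$ into maximal arithmetic progressions with difference $\eta\omega$. On a progression $\sigma_1,\sigma_2,\dots$, the new value at $\sigma_l$ is
\[
\max_{l'}\big\{\Psi(\sigma_{l'})-(\eta l-\eta l'-\gamma)^2/\pi\big\}.
\]
Up to a term that depends only on $l$, this is a maximum of affine functions of $l$ whose slopes increase with $l'$. Their upper envelope can be built and evaluated at all $l$ in linear time, as in the distance transform of \cite{FH}. Thus \eqref{eq:step} takes $|\mathcal G|\poly(d)$ arithmetic operations. It is applied $\poly(p)$ times for each of at most $p^{2d}$ anchors. Finally, each finite table entry is a sum of $\poly(p)$ rationals of size $\poly(L,\log(1/\epsilon))$. \qed
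\end{proof}

\subsection{Performance Guarantee for All Ranks}
The two algorithms together give our main result.

\begin{theorem}\label{thm:main}
Let $k\ge r$, and let $t$ be an integer with $1\le t\le r-2$. In $p^{\bigO(t)}\poly(L)$ time, one can compute a vector $\hat\beta$ with $\|\hat\beta\|_0\le k$ and
\[
\frac1n\|y-X\hat\beta\|_2^2+\lambda\|\hat\beta\|_2^2\le\frac{k-t}{k-r+1}\,\Vopt(k).
\]
If $8t\le r-1$, the running time is $p^{16t}\poly(L)$.
\end{theorem}
\begin{proof}
Suppose first that $8t\le r-1$. If $k<16t$, enumerate all supports of size $k$. Otherwise, apply Proposition~\ref{prop:discount} with $q=k-r+1$, and solve the ridge regression problem on the returned support.

Suppose now that $r\le8t$. Apply Theorem~\ref{thm:fptas} with $\epsilon=1/k$. Since $k\le p$, this takes $p^{\bigO(t)}\poly(L)$ time. The ratio is at most
\[
1+\frac1k\le1+\frac{r-1-t}{k-r+1}=\frac{k-t}{k-r+1},
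\]
where the inequality uses $t\le r-2$. \qed
\end{proof}

\section{Conclusion}\label{sec:conc}
The ratio $k/(k-r+1)$ is the limit of the standard relaxation of sparse ridge regression, but polynomial-time algorithms can pass it. Any constant $t\le r-2$ can be subtracted from the numerator at arbitrary rank, and at fixed rank the problem has an FPTAS. For fixed $t$ and growing $r$, the gain is a lower-order term, and Theorem~\ref{thm:hard} rules out $t$ proportional to $r$ unless $\mathrm{P}=\mathrm{NP}$. We do not settle whether polynomial time permits an unbounded $t=o(r)$. Our results concern worst-case guarantees: the constants in the exponents are not optimized, and we have not tested the algorithms numerically.

\appendix
\section{Proofs}\label{app:proofs}
All instances constructed here are normalized, so an approximation ratio for \eqref{eq:srr} is also a ratio for maximizing $g$.

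\subsection{Proof of Parts (i) and (ii) of Theorem~\ref{thm:hard}}
Both parts use the following promise problem. The input is a binary matrix $Y$ with $N$ rows and positive integers $s<d$. In a \emph{yes-instance}, $\mathbf 1$ is the sum of at most $s$ columns of $Y$. In a \emph{no-instance}, $\mathbf 1$ is not a linear combination of fewer than $d$ columns. If $Y$ has rank less than $d$, the answer is found by testing whether $\mathbf 1$ lies in its column space. We may therefore assume that the rank is at least $d$.

\begin{lemma}\label{lem:embed}
For any $k>d$, one can construct, in time polynomial in $k$ and the size of $Y$, an instance of \eqref{eq:srr} of rank $r=d+1$ such that any solution with ratio at most $(k-s-1)/(k-d)$ decides the promise problem.
\end{lemma}
\begin{proof}
\textbf{Step I:} projection to dimension $d$. Following Gabizon and Raz \cite{GR}, let $\Pi(x):=(x^{ij})_{i\in[d],j\in[N]}$. Let $B$ be a binary $N\times d$ matrix of rank $d$, with rows $B^1,\dots,B^N$. Expanding by rows gives
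\[
\det(\Pi(x)B)=\sum_{j_1,\dots,j_d\in[N]}x^{j_1+2j_2+\dots+dj_d}\det(B^{j_1},\dots,B^{j_d}).
\]
Among the nonzero terms, exactly one has the largest exponent. Indeed, for a given set of rows, the increasing order is the unique best order. Moreover, the basis chosen greedily from the last row upward dominates every other basis entrywise when both are sorted.

Hence $\det(\Pi(x)B)$ is a nonzero integer polynomial whose coefficients have absolute value at most $N^dd!\le N^{2d}$. By Cauchy's root bound, it does not vanish at $x=N^{2d}+2$. Let $\Pi$ be the matrix at this value of $x$; its entries have polynomial size. An independent family of at most $d$ binary vectors can be extended to $d$ independent vectors by adding unit vectors. Its image under $\Pi$ is therefore independent.

\smallskip\noindent\textbf{Step II:} the instance. Let $f_0:=\Pi\mathbf 1$ and $f_j:=\Pi Y_j$, and let the integer $\Theta\ge1$ be the largest $\ell_1$-norm of these vectors. Take $k$ copies of the column $(1,f_0)$ and one \emph{auxiliary} column $(0,2k^2f_j)$ for each $j$. Set $\rho:=1/(4k(1+\Theta^{2d}))$. By Step I, the vectors $f_j$, $j\ge1$, span $\R^d$, so the rank is $d+1$.

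\smallskip\noindent\textbf{Step III:} yes-instances. Select $k-s$ copies and the auxiliary columns corresponding to the representation of $\mathbf 1$. The number $\zeta:=f_0^\top v$ is the sum of the at most $s\le k$ selected values $f_j^\top v$. By the Cauchy--Schwarz inequality,
\[
g^*\ge\min_{\zeta\in\R}\big\{(k-s)(1+2\zeta)+4k^3\zeta^2\big\}\ge k-s-\tfrac12 .
\]
The support $S$ of a solution with the stated ratio thus satisfies
\[
g(S)\ge(k-d)\,\frac{k-s-1/2}{k-s-1}\ge k-d+\frac1{2k}.
\]

\noindent\textbf{Step IV:} no-instances. Let $|S|\le k$. If $S$ contains at least $d$ auxiliary columns, then $v=0$ gives $g(S)\le\rho+k-d$. Otherwise, choose a basis among the columns of $Y$ that correspond to the auxiliary columns in $S$. Together with $\mathbf 1$, it forms an independent family of at most $d$ binary vectors. The images are independent integer vectors, so their Gram determinant is at least $1$.

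By Hadamard's inequality, the distance from $f_0$ to the span of the selected $f_j$ is then at least $\Theta^{-d}$. Hence some $v$ with $\|v\|_2\le\Theta^d$ is orthogonal to that span and satisfies $f_0^\top v=-1$. This gives $g(S)\le\rho(1+\Theta^{2d})=1/(4k)$. In both cases $g(S)\le k-d+1/(4k)$, which is less than the bound in Step III. \qed
\end{proof}

For Part (i), we use the following result of \cite{BGLR}, in the form used in \cite{ABSS}. For every constant $\gamma>1$, given a set system and an integer $s$, it is NP-hard to distinguish systems with an exact cover by $s$ sets from systems with no cover by fewer than $\gamma s$ sets. Let $Y$ be the incidence matrix, and set $\gamma:=\lceil2/\delta\rceil$, $d:=\gamma s$, and $k:=c(d+1)$. Columns whose span contains $\mathbf 1$ form a cover, so the promise holds. Since $r\ge5$ and $\delta r\ge2s\ge s+1$, Lemma~\ref{lem:embed} proves Part (i).

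For Part (ii), we reduce from Perfect Code, which is W[1]-hard \cite{DF}. It asks whether a graph has $s_0$ vertices whose closed neighborhoods partition the vertex set, where $s_0$ is the parameter. For each vertex and each $l\in[s_0]$, let $Y'$ have a column consisting of the indicator vector of the closed neighborhood followed by $e_l\in\R^{s_0}$. A perfect code expresses $\mathbf 1$ as a sum of $s_0$ columns. Conversely, suppose that $\mathbf 1$ is a combination of at most $s_0$ columns. The last $s_0$ rows force exactly one column for each $l$, with coefficient $1$, so these columns give a perfect code.

Let $Y$ be block diagonal with two copies of $Y'$. The promise then holds with $s:=2s_0$ and $d:=s+2$. For $k:=d+1=r$, the ratio in Lemma~\ref{lem:embed} equals $2$, and $r=2s_0+3$ depends only on the parameter. \qed

\subsection{Proof of Part (iii) of Theorem~\ref{thm:hard}}
The NP-hardness proof in \cite{YL} encodes Subset Sum in two rows. We spread the digits of the items over $d=r-1$ rows and use one more row to count them.

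We may assume that the $N$ items are positive integers not exceeding $T$. Let $K:=\lfloor T^{1/d}\rfloor+1$, and let $f_i\in\{0,\dots,K-1\}^d$ list the base-$K$ digits of item $i$. A set $S$ of items has sum $T$ if and only if $\sum_{i\in S}f_i$ belongs to
\[
\mathcal D:=\Big\{\sigma\in\{0,\dots,NK-1\}^d:\ \sum_{l\in[d]}\sigma_lK^{l-1}=T\Big\}.
\]
Each coordinate of $\sigma\in\mathcal D$ is determined modulo $K$ by the preceding ones. Hence $|\mathcal D|\le N^d$, and $\mathcal D$ can be listed in polynomial time for fixed $d$.

For each $\sigma\in\mathcal D$ and $k\in[N]$, form the normalized instance with $\rho=1$ and the columns $(1,b_i)$, where $b_i:=kf_i-\sigma$ for $i\in[N]$. Append the columns $(0,e_l)$, $l\in[d]$, so that the rank is exactly $r$. A feasible support with fewer than $k$ item columns has $g(S)\le k$, as seen from $v=0$. A support of $k$ item columns has
\[
g(S)=k+1-\Big(\sum_{i\in S}b_i\Big)^{\!\top}H(S)^{-1}\Big(\sum_{i\in S}b_i\Big).
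\]
Since $\|b_i\|_\infty\le NK$, we have $H(S)\preceq\Theta I$ with $\Theta:=1+dN^3K^2$. The integer vector $\sum_{i\in S}b_i$ vanishes exactly when $\sum_{i\in S}f_i=\sigma$. Thus $g(S)=k+1$ in that case, and $g(S)\le k+1-1/\Theta$ for every other feasible support.

The ratio $1+\epsilon$ with $\epsilon:=1/((N+1)\Theta)$ distinguishes the two cases. We solve at most $N^{d+1}$ instances, each of size $\poly(N,\log T)$. Since $K\le2T^{1/d}$, the total time is
\[
(K^2)^{d/2-\delta}\poly(N,\log T)=T^{1-2\delta/d}\poly(N,\log T),
\]
as claimed. \qed

\end{document}
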